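# How Many Spending Plans Does a Sub-Brand Need? Tight Bounds for Tiered Co-Branding Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the co-branding model of Dai et al., a parent brand divides a budget $B$ among $U$ sub-brands, each of which offers a short menu of tentative spending plans. The guarantees for this model compare with the best allocation on the given menus. We ask how long the menus must be to retain a fraction $\alpha$ of the *unrestricted* optimum, when each sub-brand knows only its own response curves. The answer has a threshold at $\alpha=1/2$. For every $B\ge U$, retaining one half takes $(1+o(1))\log_2U$ deterministic plans, whereas any larger constant takes $\Theta(\min\{U,\log B\})$. We determine the leading constant, with and without randomization, whenever $\alpha\le1/2$ or $\log B=o(U)$. For $\varepsilon$ bounded away from $1/2$ from below, retaining $1-\varepsilon$ takes

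$$\Theta\Big(\min\Big\{B,\ \sqrt{B/\varepsilon},\ U/\varepsilon,\ \varepsilon^{-2}+\varepsilon^{-1}\log B\Big\}\Big)$$

plans. The best deterministic three-tier menus retain $\Theta(U^{-2/7})$. When target brands are exclusive, the threshold disappears, and we again find the leading constant for deterministic menus.

## 1 Introduction

Marketing budgets are often chosen from a few proposals. In the framework of Dai, Sun, Zuo, Liu and Lui [1], sub-brand $u$ offers a set $\mathcal N_u$ of tentative spending plans, such as a low, a medium and a high tier, and the parent brand selects among them. Short menus are useful there, because both the regret bound and the running time grow with the menu size. However, the benchmark is also restricted to the menus, so the revenue that they exclude is never counted. This raises a question: *how many plans must each sub-brand offer, and which ones, for the menus to contain a good allocation?*

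A planner who knew the whole graph could offer one optimal plan per sub-brand. *A sub-brand writing its own menu lacks two pieces of information.* It does not know how much money its siblings will leave for it. It also does not know which of its target brands they will win anyway. Moreover, a partner may accept only above some price, so a slightly smaller plan can be worthless.

Earlier work does not settle this question. Algorithms for bipartite budget allocation [2, 3] have access to every spending level. Soma and Yoshida [4] avoid enumerating the levels by searching adaptively, using marginal values that depend on the other coordinates. Ene and Nguyen [5] split each coordinate into $O(\log B)$ pieces, but they require diminishing returns, and the pieces can be added to form any level. Menus are a form of composable core-set [6], although general coverage problems admit no small core-sets with a constant guarantee.

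The closest result we know is due to Dobzinski and Nisan [7]. For additive rewards, they retain $1/2$ with $O(U^2)$ levels fixed in advance, and they show that restricted ranges fixed in advance cannot do better. We reduce the number of levels to $(1+o(1))\log_2U$ and prove this optimal. We also show that, with shared targets, a threshold at $1/2$ persists when the menus depend on the curves and on random coins.

Our contributions are as follows.

- **Model Formulation:** We treat the menus as decisions made locally by the sub-brands and compare with the unrestricted optimum.
- **Algorithm Design:** We construct menus from three families of plans. Up to retention $1/2$, they need no knowledge of the market and can be fixed before online learning starts.
- **Theoretical Analysis:** We prove matching bounds for fixed retention (Theorem 1), near-optimal retention (Theorem 2), a fixed number of plans (Theorem 3), and exclusive targets (Theorem 4). The lower bounds use no computational assumptions.

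## 2 Model and Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a vector $\boldsymbol x$, let $x(S)=\sum_{u\in S}x_u$.

### 2.1 Co-Branding Bipartite Graph Model

There are $U\ge2$ sub-brands, an integer budget $B\ge1$, and a finite set $\mathcal V$ of target brands with market gains $g_v\in[0,1]$. Put $W=\min\{U,B\}$.

If sub-brand $u$ spends $s\in\{0,\dots,B\}$, it wins target $v$ with probability $\mu_{uv}(s)$. Each *response curve* $\mu_{uv}$ is non-decreasing, with $\mu_{uv}(0)=0$. A spending cap is represented by curves that are constant beyond the cap. As in [1], the expected reward is

$$r(\boldsymbol b)=\sum_{v\in\mathcal V}g_v\Big(1-\prod_{u\in[U]}\big(1-\mu_{uv}(b_u)\big)\Big).$$

Let $\mathrm{OPT}$ be its maximum subject to $\sum_ub_u\le B$. The *stand-alone value* of $u$ is $f_u(s)=\sum_vg_v\mu_{uv}(s)$. Note that $f_u(B)\le\mathrm{OPT}$.

### 2.2 Local Menu Rules

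A *menu* is a set $\mathcal N_u\subseteq[B]$. Spending zero is always allowed and is not counted as a plan. Let $\mathrm{OPT}(\mathcal N)$ be the best reward of a feasible allocation with $b_u\in\mathcal N_u\cup\{0\}$ for every $u$.

A *local rule* computes $\mathcal N_u$ from $u,U,B,\mathcal V$, the gains, and the curves of $u$ alone. In a *randomized* rule, the sub-brands also use mutually independent coins. A rule is *oblivious* if it ignores the targets, gains and curves.

### 2.3 Problem Formulation

A rule *retains* $\alpha$ if $\mathbb E\,\mathrm{OPT}(\mathcal N)\ge\alpha\,\mathrm{OPT}$ on every instance with the given $U$ and $B$. The number of targets is unrestricted. Let $N_{\rm det}(\alpha)$ be the least $N$ such that a deterministic local rule retains $\alpha$ with at most $N$ plans in every menu. Define $N_{\rm ran}(\alpha)$ likewise for randomized rules. Our goal is to determine these two quantities.

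## 3 Algorithmic Design

### 3.1 Three Families of Plans

**Value Plans.** The set $\mathrm{Val}_u(H)$ contains, for each $i\in[H]$, the least $s\in[B]$ with $f_u(s)\ge if_u(B)/H$. Rounding a spend down to this set, or to zero, lowers $f_u$ by at most $f_u(B)/H$. This is the value rounding used in knapsack approximation schemes [8].

**Even Plans.** The set $\mathrm{Even}(H)$ consists of the numbers $\lfloor iB/H\rfloor$ for $i\in[H]$. It contains $B$, and rounding up to it adds at most $B/H$.

**Geometric Plans.** For $1\le x\le y\le B$ and $L>0$, define

$$\mathrm{Geo}(x,y,L)=\Big\{\min\{B,\lfloor e^{(i+\xi)L}\rfloor\}:\ i\in\mathbb Z,\ x\le e^{(i+\xi)L}<e^Ly\Big\}.$$

This set has at most $\ln(y/x)/L+2$ elements. A deterministic rule takes $\xi=0$. In a randomized rule, each sub-brand draws $\xi$ uniformly from $[0,1)$, as in randomized doubling [9].

For an integer $s\in[x,y]$, let $\rho s$ be the first term $e^{(i+\xi)L}$ that is at least $s$. Then $\rho<e^L$, and there is a plan in $[s,\rho s]$. In the randomized case, $\ln\rho$ is uniform on $[0,L)$.

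Lemma 2 below shows that geometric plans preserve the fractions

$$\psi_{\rm det}(L)=e^{-L},\qquad \psi_{\rm ran}(L)=\frac{\ln(1+L)}{L}.$$

Both functions decrease continuously from $1$ to $0$. Define $\kappa(p)=1/\psi^{-1}(p)$ for $0<p<1$, and $\kappa(p)=0$ for $p\le0$. We omit the subscripts in statements that hold for both kinds of rule.

### 3.2 Menu Construction

**Algorithm 1: Layered Menu for sub-brand $u$**

*Input:* retention $\alpha$, a number $p\in(\alpha,1)$, and a large integer $h$.

1. Set $\tau=B/(h^3U)$.
2. Set $\mathcal N_u=\mathrm{Even}(h^4)\cup\{\lfloor\tau\rfloor\}\cup\mathrm{Geo}\big(\max\{1,\tau\},B,1/\kappa(p)\big)$.
3. If $\alpha>1/2$, add $\mathrm{Val}_u(h^2)$.
4. If $\alpha>1/2$ and $\tau\ge1$, add $\mathrm{Geo}\big(1,\tau,1/\kappa(2-1/p)\big)$.
5. Return $\mathcal N_u\setminus\{0\}$.

**Algorithm Workflow.** Rounding every small spend up to $\lfloor\tau\rfloor$ costs little. The parent can afford it unless a few valuable sub-brands consume almost the whole budget. In that case, it chooses between one expensive sub-brand and all the others, which retains $1/2$. To retain more, it must keep the expensive sub-brand and divide a remainder that may be tiny. Step 4 supplies plans at these small scales.

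## 4 Theoretical Analysis

We prove two rounding lemmas and then state the main results, whose proofs are in Appendix B.

### 4.1 Rounding Properties

In all upper-bound proofs, we scale rewards so that $\mathrm{OPT}=1$ and fix an optimal allocation $\boldsymbol b^*$. Let $\boldsymbol b^*_S$ be $\boldsymbol b^*$ with the coordinates outside $S$ set to zero. The *share* of $u$ is $w_u=r(\boldsymbol b^*_{[u]})-r(\boldsymbol b^*_{[u-1]})$. The shares sum to $1$.

**Lemma 1 (Shares).** *We have $0\le w_u\le f_u(b_u^*)$. For every set $S$ and allocation $\boldsymbol b$,*

$$r(\boldsymbol b)\ge w(S)-\sum_{u\in S}\big(f_u(b_u^*)-f_u(b_u)\big)_+ .$$

*Proof.* Raising coordinate $u$ from $s$ to $s'$ increases $r$ by

$$\sum_vg_v\big(\mu_{uv}(s')-\mu_{uv}(s)\big)\prod_{u'\ne u}\big(1-\mu_{u'v}(b_{u'})\big).$$

This lies in $[0,f_u(s')-f_u(s)]$ and is non-increasing in the other coordinates. The first claim follows. Adding the members of $S$ in order gives $r(\boldsymbol b^*_S)\ge w(S)$. Now lower each coordinate in $S$ to $\min\{b_u,b_u^*\}$, one at a time, and use monotonicity. ∎

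The upper bounds in Theorems 1–3 use the form of $r$ only through this lemma. They therefore hold for every monotone lattice-submodular reward with $r(\boldsymbol0)=0$.

**Lemma 2 (Thinning).** *Let $\theta\in(0,1]$. Suppose each $u\in S$ has $w_u\le1/h$ and offers a geometric family of step $L$ whose range contains $b_u^*$. Then there is a set $S'\subseteq S$, depending on the coins, whose spends can be rounded up to plans of total cost at most $\theta b^*(S)$, and*

$$\mathbb E\,w(S')\ge\theta\,\psi(L)\,w(S)-\eta .$$

*Here $\eta=1/h$ for deterministic plans and $\eta=O_L(h^{-1/3})$ for randomized plans.*

*Proof.* A fractional knapsack solution can be made integral at the loss of one item, by filling in order of density. Put $C=b^*(S)$. In the deterministic case, taking the fraction $\theta e^{-L}$ of every rounded item costs at most $\theta C$, which proves the claim.

In the randomized case, discard the $m=\lceil h^{2/3}\rceil$ largest spends, or all spends if there are fewer. This loses at most $m/h$, and every remaining spend is at most $C/m$. Keep a remaining $u$ if its factor satisfies $\rho_u\le1+L$. This event has probability $\psi(L)$, and

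$$\mathbb E\big[\rho_u\mathbb I\{\rho_u\le1+L\}\big]=\frac1L\int_0^{\ln(1+L)}e^t\,dt=1 .$$

Thus $Z=\sum_{u\text{ kept}}\rho_ub_u^*$ has mean at most $C$ and variance at most $(1+L)C^2/m$. Take each kept item with the fraction

$$\min\{1,\theta C/Z\}\ge\theta\big(1-(Z/C-1)_+\big).$$

Since $\mathbb E(Z/C-1)_+\le\sqrt{(1+L)/m}$, the claim holds with $\eta=(m+1)/h+\sqrt{(1+L)/m}$. ∎

### 4.2 Fixed Retention

**Theorem 1 (Sharp Menu Size).** *Fix $\alpha\in(0,1)$ and let $W\to\infty$. If $\alpha>1/2$, assume also that $\ln B=o(U)$. Then, for both deterministic and randomized rules,*

$$N(\alpha)=(1+o(1))\Big[\kappa(\alpha)\ln W+\kappa\big(2-\tfrac1\alpha\big)\ln\frac BW\Big].$$

*For $\alpha\le1/2$, the second term vanishes and an oblivious rule attains the bound.*

**Remark 1.** Let $B\ge U$. Retaining one half takes asymptotically $\log_2U$ deterministic plans, or about $0.398\ln U$ randomized plans. Above one half, the deterministic count is asymptotically

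$$\frac{\ln U}{\ln(1/\alpha)}+\frac{\ln(B/U)}{\ln\big(\alpha/(2\alpha-1)\big)} .$$

Knowing one's own curves gives no first-order saving up to $1/2$, but it is essential beyond. To see this, give two sub-brands one target each, won at spends $s$ and $B-s$, with $s$ uniform in $[B-1]$. Both targets can be won only if $s\in\mathcal N_1$. Hence an oblivious rule retaining $1/2+c$ needs $2c(B-1)$ plans. This is the obstruction used in [7].

### 4.3 Near-Optimal Retention

**Theorem 2 (Uniform Bound).** *Fix $c>0$. For all $U\ge2$, $B\ge1$ and $0<\varepsilon\le1/2-c$, both $N_{\rm det}(1-\varepsilon)$ and $N_{\rm ran}(1-\varepsilon)$ are $\Theta(\Phi)$, where*

$$\Phi=\min\Big\{B,\ \sqrt{\frac B\varepsilon},\ \frac U\varepsilon,\ \frac1{\varepsilon^2}+\frac{\ln B}\varepsilon\Big\}.$$

*The implied constants depend only on $c$.*

**Remark 2.** For finely divisible budgets, say $B\ge e^U$, the menu size jumps from $\Theta(\log U)$ at retention $1/2$ to $\Theta(U)$ at every larger constant below $1$. The hard instances for Theorem 2 admit spending caps that sum to at most $2B$, the total used in the main experiments of [1]. On the positive side, a $(1-1/e)$-approximation on our menus is a $(1-1/e)(1-\varepsilon)$-approximation to the unrestricted optimum.

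### 4.4 A Fixed Number of Plans

**Theorem 3 (Few Plans).** *Fix $N\ge1$ and let $B\ge U$. The best retention of a deterministic local rule with $N$ plans is $\Theta_N\big(U^{-2/(2N+1)}\big)$.*

**Remark 3.** The best three tiers retain $\Theta(U^{-2/7})$. Without caps, three evenly spaced tiers fund only $O(1)$ sub-brands and retain $O(1/U)$.

## 5 Conclusion

We determined how many tentative spending plans sub-brands need when they choose them locally. Up to half of the optimum, logarithmically many plans suffice and can be fixed without market data. Beyond one half, shared targets force the menus to cover very small spending scales. The leading constant remains open when $\alpha>1/2$ and $\ln B$ is not $o(U)$, although Theorem 2 gives the order. We have also not determined the dependence on the number of targets when that number is small.

## Appendix A: Model Extensions

### A.1 Target Brand Exclusivity

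Dai et al. also consider targets that are tied to a single sub-brand. Call an instance *exclusive* if each target has a nonzero curve for at most one sub-brand. Then $r(\boldsymbol b)=\sum_uf_u(b_u)$, the welfare function of a multi-unit auction.

**Theorem 4 (Exclusive Targets).** *Fix $\alpha\in(0,1)$ and let $W\to\infty$. The least menu size with which a deterministic local rule retains $\alpha$ on all exclusive instances is*

$$(1+o(1))\,\frac{\ln W}{2\operatorname{arcosh}(1/\alpha)} .$$

**Remark 4.** No condition on $B$ is needed, so the threshold in Theorem 1 is caused by shared targets. Geometric rounding of values, as in the approximation sets of Halman et al. [10], gives the coefficient $1/\ln(1/\alpha)$. At $\alpha=1-\varepsilon$ this is about $1/\varepsilon$, whereas the optimal coefficient is about $1/\sqrt{8\varepsilon}$.

## Appendix B: Proof Appendix

### B.1 Ladder Instances

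The lower bounds in Theorems 1–3 use one construction. It hides private targets among shared ones by random labels, a device used by Dobzinski, Nisan and Oren [11].

Fix integer *rungs* $1\le s_1\le\dots\le s_M\le B$ and $(M+1)U$ targets of gain $1$. Choose a set $J\subseteq[M]$ of private rungs. Create one shared slot for each $i\notin J$, and one private slot for each pair $(u,i)\in[U-1]\times J$. A uniformly random *labelling* assigns distinct targets to the slots.

The *ladder* of $u\in[U-1]$ is the following set of curves. Sub-brand $u$ wins the target in its $i$-th slot with certainty if it spends at least $s_i$, and it wins nothing otherwise. Write $\mathcal N_u$ for the menu that $u$ submits when given its ladder.

Whatever $J$ is, each ladder is a uniformly random sequence of $M$ distinct targets. Hence **the distribution of each $\mathcal N_u$ does not depend on $J$.**

To form an instance, give a set $A\subseteq[U-1]$ of $k$ *active* sub-brands their ladders, and give the others zero curves. By locality, $A$ may be chosen after the labelling without changing the active menus.

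Optionally, make sub-brand $U$ an *anchor of size $a\le U$*. With $j=\max J$, the anchor wins all shared targets and $a$ unused targets if it spends at least $B-ks_j$, and it wins nothing otherwise. We use an anchor only when $ks_j<B$. In that case

$$\mathrm{OPT}=M-|J|+a+k|J|.$$

### B.2 Proof of Theorem 1

**Upper Bound.** Algorithm 1 uses at most

$$\kappa(p)\ln W+\mathbb I\{\alpha>1/2\}\,\kappa(2-1/p)\ln(B/W)+O_{p,h}(1)$$

plans. We show that it retains $\alpha$ when $h$ is large in terms of $p$ and $\alpha$. Letting $p\downarrow\alpha$ then gives the bound. Put $L=1/\kappa(p)$. In this part, $o(1)$ refers to $h\to\infty$, uniformly over instances.

Call $u$ *heavy* if $w_u>1/h$. There are fewer than $h$ heavy sub-brands. Among the others, let $S_0$ contain those with $0<b_u^*\le\tau$, and let $S_1$ contain those with $b_u^*>\tau$. Rounding the heavy spends up to even plans adds at most $B/h^3$. Giving $\lfloor\tau\rfloor$ to every member of $S_0$ costs at most $B/h^3$.

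*Case 1: $b^*(S_1)\ge B/h^2$.* Apply Lemma 2 to $S_1$ with $\theta=1-2/h$. This frees at least $2B/h^3$, which pays for both roundings above. By Lemma 1, the expected reward is at least $p-o(1)\ge\alpha$.

*Case 2: $b^*(S_1)<B/h^2$.* Remove the heavy sub-brand $u^*$ with the largest spend, if there is one, and round all other spends up. For large $h$, the cost is at most

$$(1-1/h)B+2B/h^3+e^LB/h^2\le B.$$

If no sub-brand is heavy, the reward is $1$. Otherwise it is at least $1-w_{u^*}$. Giving $B$ to $u^*$ alone earns at least $w_{u^*}$. Thus $\mathrm{OPT}(\mathcal N)\ge1/2$, which settles $\alpha\le1/2$.

For $\alpha>1/2$, put $p'=2-1/p\le p$, and let $x$ be the total heavy share. The first allocation above earns at least $1-x$. For another allocation, round the heavy spends down to value plans, losing at most $1/h$. Then apply Lemma 2 with $\theta=1$ to $S_0$ and $S_1$ separately. This is feasible and earns at least $x+p'(1-x)-o(1)$ in expectation. Since

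$$(1-p)(1-x)+p\big(x+p'(1-x)\big)=p,$$

one of the two allocations earns at least $p-o(1)\ge\alpha$.

**Lower Bound.** Consider a rule that retains $\alpha$ with $N$ plans. Fix $p\in(0,\alpha)$. If $\alpha>1/2$, take $p>1/2$ and put $p'=2-1/p$. Fix $\gamma>0$, small in terms of $p$, with $p+2\gamma<\alpha$.

Let $\Lambda=\ln B$ if $\alpha>1/2$, and $\Lambda=\ln W$ otherwise. The claimed bound is $\Theta(\Lambda)$. Put $k_0=\lceil\Lambda/\gamma^2\rceil$. Then $k_0\to\infty$, $k_0=o(U)$ and $\ln k_0=o(\Lambda)$.

Consider the sequence that starts at $1$ and follows $s\mapsto\lceil e^\gamma s\rceil$. Its $i$-th term is $\Theta_\gamma(e^{\gamma i})$. The ladder has two kinds of rungs:

- *High rungs* are the terms in $[B/(\gamma(U-1)),\,B/k_0]$.
- *Low rungs*, used only if $\alpha>1/2$, are the terms in $[1,B/U]$.

Their numbers satisfy

$$\gamma M_{\rm hi}=\ln W+o(\Lambda),\qquad \gamma M_{\rm lo}=\ln(B/W)+o(\Lambda),\qquad M\le\gamma k_0+1,\tag{1}$$

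where the second equation applies when low rungs are used. Put $q_j=p$ for high rungs and $q_j=p'$ for low rungs.

Let $\rho_{uj}=\min\{s\in\mathcal N_u:s\ge s_j\}/s_j$, with $\min\emptyset=\infty$. For $q\in(0,1)$, put $L=1/\kappa(q)$ and $\lambda=1/(1+L)$, and define

$$\phi_q(\rho)=\begin{cases}\mathbb I\{\rho\le1/q\}&\text{for deterministic rules},\\[2pt] (1-\lambda\rho)_+/(q-\lambda)&\text{for randomized rules.}\end{cases}$$

In the randomized case, $\int_0^\infty(1-\lambda e^t)_+dt=\ln(1+L)-\lambda L=L(q-\lambda)$, so $q>\lambda$. In both cases $\phi_q$ is non-increasing, has bounded support, and satisfies

$$\int_0^\infty\phi_q(e^t)\,dt=1/\kappa(q).\tag{2}$$

*Step 1: every rung needs nearby plans.* We claim that, for large $W$ and every rung $j$,

$$\frac1{U-1}\sum_{u<U}\mathbb E\,\phi_{q_j}(\rho_{uj})\ge1-\gamma.\tag{3}$$

Suppose this fails at $j$. Write $q=q_j$, take $J=\{j\}$, and fix a labelling for which the conditional average is below $1-\gamma$. Let $k=\lfloor B/s_j\rfloor$ for a high rung and $k=k_0$ for a low rung. In both cases $k_0\le k\le\gamma(U-1)$. Activate the $k$ sub-brands with the smallest conditional expectations of $\phi_q(\rho_{uj})$.

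Let $X$ be the largest number of active sub-brands that can receive plans of at least $s_j$ at total cost at most $(k+1)s_j$.

For a deterministic rule, more than $\gamma(U-1)$ sub-brands have $\rho_{uj}>1/q$. All active ones are among them, so $X\le q(k+1)$.

For a randomized rule, summing $1\le\lambda\rho_{uj}+(1-\lambda\rho_{uj})_+$ over the funded sub-brands gives

$$X\le\lambda(k+1)+\sum_{u\in A}(1-\lambda\rho_{uj})_+ .$$

With the labelling fixed, the sum has independent terms in $[0,1]$ and mean at most $(q-\lambda)k$. For both kinds of rule, therefore,

$$\mathbb E(X-qk)_+\le1+\sqrt k.\tag{4}$$

For a high rung, use no anchor. Then $\mathrm{OPT}\ge k$ and $\mathrm{OPT}(\mathcal N)\le M+X$.

For a low rung, use an anchor of size $a=\lceil(1-p')k\rceil$. Then $\mathrm{OPT}\ge(2-p')k=k/p$. Considering whether the anchor is funded gives

$$\mathrm{OPT}(\mathcal N)\le M+\max\{k,a+X\}\le M+k+1+(X-p'k)_+ .$$

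By (1) and (4), the retention is at most $p+2\gamma<\alpha$ in either case. This contradiction proves (3).

*Step 2: one plan serves few rungs.* In the sum $\sum_j\gamma\kappa(q_j)\phi_{q_j}(\rho_{uj})$, charge each nonzero term to the plan that defines $\rho_{uj}$. A plan at or above a high rung exceeds every low rung by a factor of at least $1/\gamma$. For small $\gamma$, it is therefore charged by only one kind of rung.

Consecutive rungs differ by a factor of at least $e^\gamma$. By (2), each plan is charged at most

$$\gamma\kappa(q)\sum_{i\ge0}\phi_q(e^{i\gamma})\le1+\gamma\kappa(q)\phi_q(1)=1+O_p(\gamma).$$

Taking expectations, averaging over $u$ and using (3), we obtain

$$(1+O_p(\gamma))N\ge(1-\gamma)\,\gamma\sum_j\kappa(q_j).$$

Apply (1), and let $W\to\infty$, then $\gamma\to0$, then $p\uparrow\alpha$. ∎

### B.3 Proof of Theorem 2

**Upper Bounds.** We give a deterministic menu for each term of $\Phi$ and bound the loss by Lemma 1.

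1. The menu $[B]$ loses nothing.
2. Let $H=\lceil\sqrt{B/\varepsilon}\rceil$, and offer $\mathrm{Val}_u(H)$ and all spends up to $H$. At most $B/H$ optimal spends exceed $H$. Rounding them down loses at most $B/H^2\le\varepsilon$.
3. With $\mathrm{Val}_u(\lceil U/\varepsilon\rceil)$, rounding every spend down loses at most $\varepsilon$.
4. Let $h=\lceil3/\varepsilon\rceil$, and offer $\mathrm{Val}_u(h^2)\cup\mathrm{Geo}(1,B,1/h)$. Round down the sub-brands with $w_u>1/h$, losing at most $1/h$. Apply Lemma 2 with $\theta=1$ to the other funded sub-brands, losing at most $2/h$.

**Lower Bound for $\varepsilon\le1/13$.** Let $k\in[U-1]$ and $d\ge1$ be integers with $12d\varepsilon<1$, and put $M=(k+1)d$. We show that every rule retaining $1-\varepsilon$ has $N>kd/2$ in each of two situations.

- **(i)** If $k\le d$ and $2k^2d\le B$, use the rungs $s_i=i$.
- **(ii)** If $kde^{k+1}\le B$, use $s_1=1$ and $s_{i+1}=s_i+\lceil s_i/d\rceil$.

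In (ii), $s_{i+1}+d\le(1+1/d)(s_i+d)$, so $s_M\le de^{k+1}$. Thus $ks_M\le B$ in both situations. Put $s_0=0$ and $A=[k]$.

Say that $u$ *misses* $j$ if it has no plan in $[s_j,s_{j+1})$. Suppose $N\le kd/2$. Among the $kd$ indices $j\in\{d,\dots,M-1\}$, one is missed by at least $k/2$ active sub-brands in expectation. Take $J=\{j-d+1,\dots,j\}$ and an anchor of size $k$. The optimum wins every target that can be won, and $\mathrm{OPT}=2kd+k\le3kd$.

Let $Y$ be the number of active sub-brands that miss $j$. We claim that every menu allocation loses at least $Y/2$. If the anchor is not funded, the loss is at least $k$. Otherwise the active sub-brands spend at most $ks_j$ in total. Let $i_u$ be the highest rung reached by $u$. The loss is at least

$$D=\sum_{u\in A}\min\{d,(j-i_u)_+\}.$$

Let $n_-$ and $n_+$ count the active sub-brands with $i_u<j$ and $i_u>j$, respectively. Then $n_-+n_+\ge Y$ and $D\ge n_-$. The budget constraint gives

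$$\sum_{u\in A}(s_j-s_{i_u})_+\ge n_+(s_{j+1}-s_j).$$

In (i), this yields $D\ge\min\{d,n_+\}=n_+$. In (ii), the gaps are non-decreasing and $s_j\le d(s_{j+1}-s_j)$. Hence $s_j-s_i\le\min\{d,j-i\}(s_{j+1}-s_j)$ for $i<j$, and again $D\ge n_+$.

So $D\ge Y/2$. The expected loss is at least $k/4\ge\mathrm{OPT}/(12d)>\varepsilon\,\mathrm{OPT}$, a contradiction.

It remains to choose $k$ and $d$. The case $B=1$ is trivial. Let $d_0=\lfloor1/(13\varepsilon)\rfloor$.

- If $2\le B<2d_0$, use (i) with $k=1$ and $d=\lfloor B/2\rfloor$. This gives $N=\Omega(B)$.
- If $B\ge2d_0$ and $\ln B\le1/\varepsilon$, use (i) with $d=d_0$ and $k=\min\{U-1,d_0,\lfloor\sqrt{B/(2d_0)}\rfloor\}$. This gives $N=\Omega(\min\{U/\varepsilon,\varepsilon^{-2},\sqrt{B/\varepsilon}\})$.
- If $\ln B>1/\varepsilon$, use (ii) with $d=d_0$ and $k=\min\{U-1,\lfloor(\ln B)/4\rfloor\}$. Its condition holds because $kde^{k+1}\le\frac e{52}(\ln B)^2B^{1/4}\le B$. This gives $N=\Omega(\min\{U,\ln B\}/\varepsilon)$.

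In each case $N=\Omega(\Phi)$.

**Lower Bound for $1/13<\varepsilon\le1/2-c$.** Here $\Phi=O(\min\{U,1+\ln B\})$. Put $q=\lceil2/c\rceil$. Let $M$ be the largest integer with $qM\le U-1$ and $Mq^M<B$. Then $M+1=\Omega_c(\Phi)$. Since $N\ge1$, we may assume $M\ge1$.

Use the rungs $s_i=q^{i-1}$ and $k=qM$ active sub-brands. For some $j$, the expected number of active menus that meet $[s_j,qs_j)$ is at most $kN/M$. Take $J=\{j\}$ and an anchor of size $k$, so that $\mathrm{OPT}\ge2k$.

If the anchor is not funded, the reward is at most $M+k$. If it is funded, at most $k/q$ active sub-brands can spend $qs_j$ or more. Therefore

$$(1+2c)k\le\mathbb E\,\mathrm{OPT}(\mathcal N)\le M+k+\frac{kN}M+\frac kq\le k\Big(1+c+\frac NM\Big),$$

which gives $N\ge cM$. ∎

### B.4 Proof of Theorem 3

**Construction.** Put $z=U^{1/(2N+1)}$ and $t_i=B/z^{2i+1}$, so that $t_N=B/U$. Sub-brand $u$ offers $\lfloor t_1\rfloor,\dots,\lfloor t_{N-1}\rfloor$ and one top plan. The top plan is $\lfloor t_0\rfloor$ if $f_u(B)\le zf_u(\lfloor t_0\rfloor)$, and it is $B$ otherwise.

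Let $R=\mathrm{OPT}(\mathcal N)$. Every top plan has stand-alone value at most $R$. Divide the funded sub-brands of $\boldsymbol b^*$ into three classes.

1. Those with $b_u^*>t_0$. There are at most $z$ of them, and each has $w_u\le f_u(B)\le zR$.
2. Those with $b_u^*\le t_0$ and no plan in $[b_u^*,t_0]$. Their top plan is $B$, so $w_u\le f_u(\lfloor t_0\rfloor)\le R/z$. There are at most $z^3$ of them: for $N\ge2$ each spends more than $t_1$, and for $N=1$ we have $U=z^3$.
3. All others. Each can be rounded up to a plan of at most $z^2\max\{b_u^*,t_N\}$, for a total of at most $2z^2B$. Filling one budget after another packs these plans into at most $4z^2+1$ feasible allocations. By Lemma 1, their total share is at most $(4z^2+1)R$.

Summing the shares gives $\mathrm{OPT}\le7z^2R$.

**Impossibility.** We may assume that $U$ is large. Now put

$$z=\Big\lfloor\Big(\frac{U-1}{N+1}\Big)^{1/(2N+1)}\Big\rfloor,\qquad \sigma_i=\lfloor B/z^{2i+1}\rfloor\quad(0\le i\le N).$$

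Since $B\ge U$, we have $\sigma_i\ge B/(2z^{2i+1})$. Use a ladder with $z$ rungs at $\sigma_0$ and one rung at each other $\sigma_i$.

Every menu misses one of the $N+1$ intervals $I_0=[\sigma_0,B]$ and $I_i=[\sigma_i,\sigma_{i-1})$, $i\in[N]$. So some $I_i$ is missed by at least $z^{2N+1}$ sub-brands in expectation. Let $J$ consist of the rungs at $\sigma_i$. Fix a labelling with at least this many misses, and activate $k=z^{2i+1}$ of those sub-brands. Use no anchor.

If $i=0$, then $\mathrm{OPT}\ge z^2$ and $\mathrm{OPT}(\mathcal N)\le N$. If $i\ge1$, then $\mathrm{OPT}\ge k\ge z^3$, while

$$\mathrm{OPT}(\mathcal N)\le z+N+B/\sigma_{i-1}\le z+N+2k/z^2 .$$

In both cases the retention is at most $(N+3)/z^2$. ∎

### B.5 Proof of Theorem 4

For $p\in(0,1)$, write $z=\operatorname{arcosh}(1/p)$. We select chords greedily, as is standard for approximate convex Pareto curves [12], and count them sharply.

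**Lemma 3 (Chords).** *Let $f$ be positive and non-decreasing on an integer interval $[x,y]$ with $x\ge1$, and put $f(0)=0$. There is a set $P$ of at most $\ln(y/x)/(2z)+O_p(1)$ integers in $[x,y]$, including $y$, such that the linear interpolant of $f$ on $P\cup\{0\}$ is at least $pf$ at every integer of $[x,y]$.*

*Proof.* Let $F$ be the least concave majorant of these values of $f$, including the origin. It is non-decreasing and agrees with $f$ at its vertices. Start from $m_0=0$. Let $m_{i+1}$ be the last vertex for which the chord from $m_i$ stays at or above $pF$. Stop at $m_n=y$, and take $P=\{m_1,\dots,m_n\}$. We must bound $n$, and may assume $n>5$.

For $0\le i\le n-2$, the chord from $m_i$ to the vertex after $m_{i+1}$ falls below $pF$ at some vertex $a_i\in(m_i,m_{i+1}]$. For $1\le i\le n-3$, the interval $[a_{i-1},a_{i+1}]$ contains the interval of that chord. By concavity, the chord over $[a_{i-1},a_{i+1}]$ is also below $pF$ at $a_i$.

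The secant of $F$ through $a_i$ and $a_{i+1}$ has non-negative slope and intercept. Let $t_i\in[0,\infty]$ be the intercept divided by the slope. Dividing the height of $F(a_i)$ above the wider chord by $F(a_i)$ gives

$$1-p<\frac{(a_i-a_{i-1})(a_{i+1}-a_i)}{a_i(a_{i+1}-a_{i-1})}\left(\frac{a_i}{a_i+t_{i-1}}-\frac{a_i}{a_i+t_i}\right).\tag{5}$$

The first factor is at most $1$, so the second exceeds $1-p$. Hence $t_i>(1-p)a_i$ and $t_{i-1}<a_i/(1-p)$. In particular,

$$(1-p)x<t_1<\dots<t_{n-4}<y/(1-p).$$

For $2\le i\le n-4$, maximize each factor of (5) over $a_i$. By the AM–GM inequality, the maxima occur at $\sqrt{a_{i-1}a_{i+1}}$ and $\sqrt{t_{i-1}t_i}$, respectively. This gives

$$1-p<\tanh\Big(\frac14\ln\frac{a_{i+1}}{a_{i-1}}\Big)\tanh\Big(\frac14\ln\frac{t_i}{t_{i-1}}\Big).$$

Put $D=\ln(y/x)+2\ln\frac1{1-p}$. Over these $n-5$ indices, the first arguments sum to at most $D/2$ and the second to at most $D/4$. Since $\ln\tanh$ is increasing and concave, Jensen's inequality gives, with $\theta=D/(2(n-5))$,

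$$1-p<\tanh\theta\,\tanh(\theta/2)=1-1/\cosh\theta .$$

Thus $\theta>z$, that is, $n<D/(2z)+5$. ∎

**Upper Bound.** Fix $p\in(\alpha,1)$ and a large integer $h$. Put $t=\lfloor B/U\rfloor$. The menu of $u$ contains $\mathrm{Val}_u(h^2)$. If $t\ge1$, it also contains $h$ value plans for the restriction of $f_u$ to $[0,t]$.

Next, consider the spends $s>t$ with $f_u(s)>f_u(B)/(hW)$. They lie in $[B/W,B]$. Group them into blocks according to the pair

$$\big(\lfloor\log_{\sqrt h}s\rfloor,\ \lfloor\log_{\sqrt h}f_u(s)\rfloor\big).$$

Both entries are monotone in $s$, so the blocks are disjoint intervals and there are $O(1+\ln W/\ln h)$ of them. Add the plans of Lemma 3 for each block. The menu size is at most

$$\frac{\ln W}{2z}+O_p\Big(1+\frac{\ln W}{\ln h}\Big)+h^2+h .$$

On exclusive instances, $w_u=f_u(b_u^*)$. Treat the funded sub-brands in the following order.

1. Round down those with $w_u>1/h$. The loss is at most $1/h$.
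2. Round down those with $b_u^*\le t$. The loss is at most $\sum_uf_u(t)/h\le1/h$, because giving everyone $t$ is feasible.
3. Drop those with $w_u\le f_u(B)/(hW)$. At most $W$ sub-brands are funded, so the loss is at most $1/h$.
4. Each remaining spend is a convex combination of two plans from its block, or of zero and one such plan, with interpolated value at least $pw_u$. Start at the lower plans. The upgrades form a fractional knapsack solution. Making it integral loses one upgrade, which is worth at most $\sqrt h\,w_u\le h^{-1/2}$.

The resulting allocation is feasible and earns at least $p-3/h-h^{-1/2}\ge\alpha$. Let $W\to\infty$, then $h\to\infty$, then $p\downarrow\alpha$.

**Lower Bound.** Fix $p\in(0,\alpha)$ and a small $\gamma>0$, and put $q=e^z$. Let $I$ be the set of integers $i$ with

$$\max\{1/\gamma,\,B/(\gamma U)\}\le q^{2i}\le\gamma B .$$

Then $|I|=\ln W/(2z)+O_{p,\gamma}(1)$. Each sub-brand has its own target of gain $1$. When active, it wins this target with probability

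$$f(s)=B^{-1}\max\big(\{0\}\cup\{q^i:i\in I,\ q^{2i}\le s\}\big).$$

Suppose $N\le(1-\gamma)|I|$. For some $j\in I$, at least $\gamma U$ sub-brands would offer no plan in $[q^{2j},q^{2j+2})$. Activate $k=\lfloor B/\lceil q^{2j}\rceil\rfloor\le\gamma U$ of them, and give the others zero curves. Then $\mathrm{OPT}\ge kq^j/B$ and $B\le(1+O(\gamma))kq^{2j}$.

Every spend $s$ available to an active sub-brand has $Bf(s)=\sqrt{s'}$ for some $s'\in[0,s]$ outside $(q^{2j-2},q^{2j+2})$. Expanding $(\sqrt{s'}-q^{j-1})(\sqrt{s'}-q^{j+1})\ge0$ gives

$$Bf(s)\le\frac{s+q^{2j}}{2q^j\cosh z}.$$

Summing over the active sub-brands yields $\mathrm{OPT}(\mathcal N)\le(1+O(\gamma))\,p\,\mathrm{OPT}<\alpha\,\mathrm{OPT}$. Hence $N>(1-\gamma)|I|$. Let $W\to\infty$, then $\gamma\to0$, then $p\uparrow\alpha$. ∎
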